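# The worst-case inefficiency of minimum free energy randomized designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum free energy randomized design (MFER) of Chen and Yu (2026) trades covariate imbalance against two entropies, with the aim of keeping the least favourable mean squared error small. This work determines how far it can fall short of that aim. We consider equal group sizes, the Mahalanobis distance and the full log-determinant form of the angular entropy, and compare MFER with the best design whose imbalance is no larger. With $n$ units, the largest possible ratio of least favourable errors is $\{1/4+o(1)\}n$, even when both temperatures are tuned optimally. The extremal example has a vanishing imbalance, but a ratio of order $n$ occurs at every fixed imbalance level. A loss also occurs for random covariates. Take $p$ independent $t_2$ covariates with $\log^5n\le p\le n/\log^3n$, and reduce the imbalance to a fixed fraction $\varepsilon$ of its value under complete randomization. The ratio is then asymptotically at least $\{1+4\varepsilon+(1+8\varepsilon)^{1/2}\}/(8\varepsilon)$, while an explicit sequential design reaches this balance with no asymptotic loss of robustness.

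## 1 Introduction

Balancing covariates makes a treatment effect estimate more precise when the covariates predict the outcome. It also makes the assignments dependent, and an unobserved factor may align with this dependence. Since Efron (1971), the resulting risk has been measured by the largest eigenvalue of the covariance matrix of the allocation. This eigenvalue is proportional to the least favourable mean squared error (MSE), and complete randomization (CR) minimizes it (Wu, 1981).

Research on this compromise has followed two lines. The first controls the eigenvalue directly. Kallus (2021) studies minimax mixtures of allocations, and Kapelner et al. (2021) weigh optimized designs against randomized ones. The Gram–Schmidt Walk design of Harshaw et al. (2024) bounds both the eigenvalue and the imbalance, with a guarantee that is nearly optimal uniformly over covariates. See Chatterjee et al. (2023) and Cytrynbaum (2026) for later developments. The second line keeps the allocation as random as a balance requirement permits, as rerandomization does (Morgan and Rubin, 2012). Wang and Li (2022) draw attention to the role of high-leverage units in this approach and recommend trimming extreme covariates.

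Chen and Yu (2026) join the two lines. Their MFER minimizes the expected imbalance minus a weighted sum of two entropies. One is the Shannon entropy of the allocation. The other is an angular entropy, implemented as a log-determinant, which rewards a flat spectrum. They relate both entropies to the least favourable MSE. In their simulations, MFER has a smaller top eigenvalue than its competitors at equal imbalance, and they suggest that it is minimax efficient under the balance constraint. Their theorems do not compare MFER with the best design at the same imbalance, and we know of no later work that does.

**Our contributions.** We make this comparison for equal group sizes and the Mahalanobis distance.

First, we find the guarantee that the criterion provides. If some design has top eigenvalue $\rho$, a suitably tuned MFER with the same imbalance has top eigenvalue at most $(1-1/\rho)n+2$ (Theorem 1). For every fixed $\rho\ge2$, we construct covariates and a very small imbalance level at which no choice of temperatures improves this by more than $o(n)$ (Theorem 2). The worst-case inefficiency is therefore $\{1/4+o(1)\}n$.

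Second, we show that the order $n$ does not need extreme balance. At every fixed imbalance level, there are stratum-level covariates on which ordinary blocking beats every MFER by a factor of order $n$ (Theorem 3).

Third, we study the $t_2$ covariates used in the simulations of Chen and Yu (2026), for $\log^5n\le p\le n/\log^3n$. At their imbalance level of 30%, the least favourable MSE of every MFER is asymptotically at least $1.68$ times that of CR (Theorem 4). A sequential design that leaves high-leverage units unbalanced removes the entire excess (Theorem 5).

All proofs are in the supplementary material at the end.

## 2 Problem setups

### 2.1 Design-based inference and the least favourable error

Let $n\ge4$ be even. An *allocation* is a vector $z\in\{-1,1\}^n$ with $\mathbf 1^\top z=0$, where $z_i=1$ indicates treatment. A *design* $\pi$ is a probability distribution on allocations. Write
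$$\Sigma(\pi)=\mathrm E_\pi(zz^\top),\qquad R(\pi)=\lambda_{\max}\{\Sigma(\pi)\},\qquad P=I-\mathbf 1\mathbf 1^\top/n .$$
Let $Y$ be the centred vector of averaged potential outcomes. The difference in means has MSE $4n^{-2}Y^\top\Sigma(\pi)Y$, so its maximum over $\|Y\|^2\le n$ is $4R(\pi)/n$. Under CR, $\Sigma=nP/(n-1)$, and every design has $n/(n-1)\le R(\pi)\le n$.

### 2.2 Covariate balancing by free energy

Let $X$ be a covariate matrix whose centred columns span a space of dimension $p\ge1$, and let $P_X$ be the projection onto that space. The Mahalanobis distance is $\mathcal D(z)=(1-1/n)z^\top P_Xz$, which has mean $p$ under CR. Define the relative imbalance and the best attainable risk by
$$\mathcal I(\pi)=\mathrm E_\pi\{\mathcal D(z)\}/p,\qquad R_{\rm opt}(\varepsilon)=\min\{R(\pi):\mathcal I(\pi)\le\varepsilon\}.$$
A level $\varepsilon$ is *feasible* if $\min_\pi\mathcal I(\pi)<\varepsilon<1$. With eigenvalues in decreasing order, the two entropies are
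$$H_{\rm ang}(\pi)=\sum_{l=1}^{n-1}\log\lambda_l\{\Sigma(\pi)\},\qquad H_{\rm alloc}(\pi)=-\sum_z\pi(z)\log\pi(z).$$

**Definition 1.** An MFER is a minimizer of $\mathrm E_\pi\{\mathcal D(z)\}-T_1H_{\rm ang}(\pi)-T_2H_{\rm alloc}(\pi)$ for some $T_1,T_2\ge0$, not both zero. Let $R_{\rm MFER}(\varepsilon)$ be the infimum of $R(\pi)$ over all MFERs with $\mathcal I(\pi)=\varepsilon$.

Up to an additive constant, this is the surrogate free energy that Chen and Yu (2026) minimize. They also mention a variant that drops the $p$ smallest of these eigenvalues for numerical stability, which we do not study. The infimum in Definition 1 gives the experimenter the best possible tuning of both temperatures.

**Lemma 1.**

1. *For every feasible $\varepsilon$ and every ratio $T_1:T_2$, some MFER with that ratio has relative imbalance $\varepsilon$.*
2. *If $\pi$ is an MFER and $\mathcal I(\pi')\le\mathcal I(\pi)$, then $H_{\rm ang}(\pi)\ge H_{\rm ang}(\pi')$ or $H_{\rm alloc}(\pi)\ge H_{\rm alloc}(\pi')$.*

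Our lower bounds use no property of MFER other than the second one. They therefore cannot be avoided by combining the same three quantities in some other strictly monotone way.

## 3 Worst-case efficiency of the free energy criterion

### 3.1 What the angular entropy guarantees

The first result follows from the optimality condition for log-determinants that underlies the equivalence theorem of Kiefer and Wolfowitz (1960).

**Theorem 1.** *For every $X$ and every feasible $\varepsilon$, an MFER with $T_2=0$ and relative imbalance $\varepsilon$ satisfies*
$$R(\pi)\le\Big(1-\frac1{R_{\rm opt}(\varepsilon)}\Big)n+2 .$$

If matched pairs reach the required balance, then $R_{\rm opt}\le2$, and Theorem 1 promises only $R\le n/2+2$. The next theorem shows that the assumption $R_{\rm opt}\le 2+o(1)$ supports no better promise, whatever weight the allocation entropy receives.

**Theorem 2.** *Fix $\rho\ge2$. For every large even $n$ there are covariates and a feasible level $\varepsilon_n\to0$ such that*
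$$R_{\rm opt}(\varepsilon_n)\le\rho+o(1),\qquad R_{\rm MFER}(\varepsilon_n)\ge\{1-1/\rho-o(1)\}n .$$

The function $\rho^{-1}(1-\rho^{-1})$ has maximum $1/4$ at $\rho=2$. The two theorems thus give the worst-case inefficiency.

**Corollary 1.** *As $n\to\infty$ through the even integers,*
$$\sup_{X}\ \sup_{\varepsilon\ {\rm feasible}}\ \frac{R_{\rm MFER}(\varepsilon)}{R_{\rm opt}(\varepsilon)}=\Big\{\frac14+o(1)\Big\}n,$$
*where $X$ ranges over covariate matrices with $n$ rows and any number of columns.*

The cause is an asymmetry of the logarithm. An eigenvalue of order $n$ takes a constant fraction of the trace from the other eigenvalues, which costs only $O(n)$ in $H_{\rm ang}$. The same amount is gained by multiplying a linear number of tiny eigenvalues by a constant. The criterion accepts this exchange, although the tiny eigenvalues have no bearing on the least favourable MSE.

### 3.2 Lessons from blocking

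The covariates of Theorem 2 are built to identify a constant, and their imbalance level is far below any used in practice. The order $n$ already appears in a stratified experiment at ordinary levels.

**Theorem 3.** *Fix an odd integer $K\ge1$ and $\varepsilon\in(0,1/K)$. There is $c=c(K,\varepsilon)>0$ with the following property. For arbitrarily large $n$, there are covariates that are constant on strata of sizes $K$ and $K+1$, with $\max_i(P_X)_{ii}\le1/K$, such that:*

1. *a blocked randomization has $\mathcal I\le\varepsilon$ and $R=1+1/K$;*
2. *the level $\varepsilon$ is feasible, and every MFER with $\mathcal I\le\varepsilon+c$ has $R\ge cn$.*

The choice $K=1$ covers every $\varepsilon\in(0,1)$. The choice $K=3$ covers the level of 30%, where blocking has $R=4/3$. On these covariates, the least favourable MSE of blocking is $O(1/n)$, while that of MFER does not tend to zero.

## 4 Precision under heavy-tailed covariates

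### 4.1 A lower bound for independent covariates

We now turn to covariates that are not chosen by an adversary. Define
$$\Lambda(\varepsilon)=\frac{1+4\varepsilon+\sqrt{1+8\varepsilon}}{8\varepsilon}.$$

**Theorem 4.** *Let $X$ have independent $t_2$ entries, with $\log^5n\le p\le n/\log^3n$. Fix $\varepsilon\in(0,1)$ and $\gamma>0$. With probability tending to one, $\varepsilon$ is feasible and*
$$R_{\rm opt}(\varepsilon)\le1+\gamma,\qquad R_{\rm MFER}(\varepsilon)\ge\Lambda(\varepsilon)-\gamma .$$

The bound exceeds one for every $\varepsilon<1$ and grows like $1/(4\varepsilon)$ as $\varepsilon\to0$. Table 1 lists some values.

**Table 1.** The lower bound of Theorem 4, rounded down.

| Relative imbalance $\varepsilon$ | 0.5 | 0.3 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| $\Lambda(\varepsilon)$ | 1.30 | 1.68 | 2.13 | 3.42 | 5.95 |

In thermodynamic language, the loss comes from equipartition. A fraction of order $1/\log n$ of the covariates is dominated by a single unit. MFER works on these covariates at the same temperature as on the others, and it offsets each dominant unit by tilting the assignments of the remaining units. This creates large eigenvalues while removing a vanishing share of the total imbalance.

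**Remark 1.** Theorem 4 gives only a lower bound on $R_{\rm MFER}$. It does not cover the proportional regime $p=n/4$ of the simulations in Chen and Yu (2026), and its error terms vanish slowly. It makes no claim about their sample sizes.

### 4.2 An asymptotically optimal design

The explanation above suggests leaving the high-leverage units alone, in the spirit of the trimming of Wang and Li (2022). Put
$$L=\log n,\qquad G=P_X+\mathbf 1\mathbf 1^\top/n,\qquad h_i=G_{ii},\qquad O=\{i:h_i>2L^{-2}\},$$
and number the units of $O$ first. The following procedure is a clipped version of the conditional linear family of Qaqish (2003). It is also close to the self-balancing walk of Alweiss et al. (2021).

**Algorithm 1** (sequential assignment for a positive semidefinite matrix $A$).

1. Set $\Omega=I+A+L^{-2}\mathbf 1\mathbf 1^\top$. For $i\notin O$, let $m_i^\top z$ be the conditional mean of coordinate $i$ given the earlier coordinates under $N(0,\Omega^{-1})$. For $i\in O$, set $m_i=0$.
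2. For $i=1,\dots,n$, draw $\tilde z_i\in\{-1,1\}$ with conditional mean $\hat m_i$, which is $m_i^\top\tilde z$ clipped to $[-1/2,1/2]$.
3. Switch a uniformly chosen set of $|\mathbf 1^\top\tilde z|/2$ units of the larger group, and return the resulting allocation $z$.

Denote this design by $\pi_A$. It needs $O(n^3)$ arithmetic operations. It is invariant under $z\mapsto-z$, so the estimator is unbiased.

**Theorem 5.** *Let $X$, $\varepsilon$ and $\gamma$ be as in Theorem 4. Let $A$ be $2G/\varepsilon$ with the rows and columns in $O$ set to zero. With probability tending to one, $\mathcal I(\pi_A)<\varepsilon$ and $R(\pi_A)\le1+\gamma$.*

# Supplementary material

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order.

## S.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If part 2 failed, $\pi'$ would have a smaller free energy than $\pi$.

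For part 1, fix $T_1,T_2$ and minimize $\beta\,\mathrm E_\pi\mathcal D-T_1H_{\rm ang}-T_2H_{\rm alloc}$ for $\beta>0$. By strict concavity of the entropies, all minimizers share the same $\Sigma$ and hence the same $\mathrm E_\pi\mathcal D$. The minimum is therefore a differentiable concave function of $\beta$, so its derivative $\mathrm E_\pi\mathcal D$ is continuous.

As $\beta\to0$, the imbalance tends to that of CR, which maximizes both entropies. As $\beta\to\infty$, it tends to its minimum, by comparison with a mixture of a best allocation and a small amount of CR. The intermediate value theorem completes the proof. ∎

**Proof of Theorem 1.** Let $\pi^\circ$ attain $\rho=R_{\rm opt}(\varepsilon)$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ be the eigenvalues of $\Sigma(\pi)$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $v_l$. Put $a_l=v_l^\top\Sigma(\pi^\circ)v_l$. Then $0\le a_l\le\rho$ and $\sum a_l=\sum\lambda_l=n$.

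The imbalance does not increase along $(1-s)\pi+s\pi^\circ$. Hence the derivative of $H_{\rm ang}$ at $s=0$ is nonpositive, which says that $\sum a_l/\lambda_l\le n-1$. By the Cauchy–Schwarz inequality and $\sqrt{a_l}\ge a_l/\sqrt\rho$,
$$n(n-\lambda_1)\ge\sum_{l\ge2}\frac{a_l}{\lambda_l}\,\sum_{l\ge2}\lambda_l\ge\Big(\sum_{l\ge2}\sqrt{a_l}\Big)^2\ge\frac{(n-\rho)^2}{\rho}.$$
Thus $n-\lambda_1\ge n/\rho-2$. ∎

## S.2 Proof of Theorem 2

**Step 1: a subspace with few sign vectors.** We choose orders $r_1,r_2=\{1/2-o(1)\}n$ of Hadamard matrices such that $\gcd(r_1,r_2)=4$ and $k:=r_1+r_2\le n-2\sqrt n$.

For $r_1$, take a number $2^a12^b$ with $a\ge2$. Such orders exist by Kronecker products, and the ratio of consecutive ones tends to one because $\log12/\log2$ is irrational. For $r_2$, take one more than a prime congruent to $19$ modulo $24$. A Hadamard matrix of order $s+1$ exists for every prime $s\equiv3\pmod4$ (Paley, 1933), and the prime number theorem for arithmetic progressions supplies a prime of the right size. Since $r_2/4$ is coprime to $6$, the greatest common divisor is $4$.

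Normalize both matrices to have a constant first row. Put
$$r=\min\{\lfloor n/\rho\rfloor,\ r_1-1,\ r_2-1\}=\{1+o(1)\}n/\rho .$$
For $j\le r$, let $t_j\in\{-1,1\}^k$ be the concatenation of the $j$th nonconstant rows of the two matrices. These vectors are orthogonal and have sum zero.

Suppose $\sum c_jt_j$ is a sign vector. Inner products with the rows of each matrix show that $r_1c_j$ and $r_2c_j$ are integers, so $4c_j$ is an integer. Also $\sum c_j^2=1$, so at most $16$ coefficients are nonzero. Hence the span of $t_1,\dots,t_r$ contains only $n^{O(1)}$ sign vectors.

**Step 2: two families of allocations.** Divide the units into two switch units labelled $1$ and $2$, a core of $k$ units, $q=\lceil L^2\rceil$ groups of ten units, and $f$ remaining free units. Then $f$ is even and $\sqrt n\le f=o(n)$.

Write $b=(z_1-z_2)/2$. Let $V$ be the subspace of all real $z\perp\mathbf 1$ that satisfy the following conditions:

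- $z_{\rm core}\in{\rm span}(t_1,\dots,t_r)$ and $t_1^\top z_{\rm core}=kb$;
- in each group, $s+3s'=2b$, where $s$ and $s'$ are the sums over its first five and last five units.

Let $\mathcal Z_0$ and $\mathcal Z_1$ be the sets of allocations in $V$ with $b=0$ and $|b|=1$. On $\mathcal Z_1$, the core equals $\pm t_1$.

For $b=0$, a group must have $(s,s')=\pm(3,-1)$, which gives $100$ patterns. For $b=1$, it must have $(s,s')=(-1,1)$ or $(5,-1)$, which gives $110$ patterns. The case $b=-1$ is symmetric.

Define $\pi_0$ on $\mathcal Z_0$ by independent uniform choices of the sign $z_1=z_2$, of a core among $\pm t_2,\dots,\pm t_r$, and of a pattern in each group. Define $\pi_1$ on $\mathcal Z_1$ by a uniform choice of $b=\pm1$, followed by independent uniform patterns. In both designs, the free units are assigned uniformly subject to $\mathbf 1^\top z=0$. Their required sum is $O(q)=o(\sqrt f)$, so they contribute $f\log2-O(L)$ to the entropy. With $H_0=q\log100+f\log2$, we obtain, for $j=0,1$,
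$$H_{\rm alloc}(\pi_j)=H_0+jq\log1.1+O(L),\qquad \log|\mathcal Z_j|=H_0+jq\log1.1+O(L).\tag{S1}$$

The parts of the allocation have the following spectra under $\pi_0$.

- The core is independent of the rest and has $r-1$ nonzero eigenvalues, all equal to $k/(r-1)=\rho+o(1)$.
- The switch has top eigenvalue $2$.
- A group has eigenvalues $9/5+1/5=2$ and $0$ on the span of its two indicator vectors, and $4/5$ and $6/5$ on contrasts.
- The free units have $f-1$ eigenvalues $1+o(1)$ on contrasts. These contrasts are uncorrelated with everything else, and the constant component has norm $o(1)$.

The switch and the groups are independent and centred. Since $\rho\ge2$, we conclude that $R(\pi_0)\le\rho+o(1)$.

**Step 3: the covariates.** Let $U$ be the orthogonal complement of $V$ in $\mathbf 1^\perp$, with projection $P_U$, and put $p=\dim U$. The definition of $V$ and the spectrum of $\pi_0$ give $d:=\dim V=r+f+O(q)$. Thus $p=\{1-1/\rho+o(1)\}n$.

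The space $V$ is defined by equations with integer coefficients of size at most $n$. For the core, use $(kI-\sum t_jt_j^\top)z_{\rm core}=0$. Hence every allocation outside $V$ has $\|P_Uz\|^2\ge n^{-4}$.

Let $y\in V$ be the unit vector such that $y^\top z=\kappa(z_1+z_2)$ on $V$, with $\kappa>0$. Then $2^{-1/2}\le\kappa\le\sqrt n/2$. Take an orthonormal basis of $U$, and replace one basis vector $x$ by $x\cos\eta+y\sin\eta$, where $\eta=n^{-10}$. These $p$ vectors are the covariates.

We have $\|P_X-P_U\|\le\eta$. With $\beta=4\kappa^2\sin^2\eta\in[n^{-20},n^{-19}]$, every allocation satisfies
$$z^\top P_Xz=\begin{cases}\beta,&z\in\mathcal Z_0,\\ 0,&z\in\mathcal Z_1,\\ \{1+o(1)\}\|P_Uz\|^2,&z\notin V.\end{cases}$$
Set $\varepsilon_n=\mathcal I(\pi_0)$. This level is feasible and tends to zero, and $R_{\rm opt}(\varepsilon_n)\le\rho+o(1)$.

**Step 4: upper bounds on the entropies.** Let $\pi$ be an MFER at level $\varepsilon_n$. Put $w=\pi(\mathcal Z_1)$ and $w_*=1-1/\rho$. Testing against $t_1$ gives $R(\pi)\ge wk$. It suffices to exclude $w\le w_*-\gamma$ for each fixed $\gamma\in(0,w_*)$ and large $n$, so suppose this inequality holds.

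The equation $\mathrm E_\pi z^\top P_Xz=\beta$ can be written as
$$\mathrm E_\pi\{(z^\top P_Xz-\beta)1_{z\notin V}\}=\beta w .$$
Hence ${\rm tr}\{P_U\Sigma(\pi)\}=\{1+o(1)\}\beta w$ and $\pi(z\notin V)=O(n^{-15})$. By (S1),
$$H_{\rm alloc}(\pi)\le H_0+wq\log1.1+O(L).\tag{S2}$$

By Fischer's inequality, the determinant of $\Sigma(\pi)$ on $\mathbf 1^\perp$ is at most the product of the determinants of its compressions to $U$ and $V$. The compression to $V$ has trace at most $n$. Since $\mathcal Z_1\subset V$, it has an eigenvalue of at least $wk$. Its determinant is therefore at most $n\{(n-wk)/(d-1)\}^{d-1}$. Applying the arithmetic–geometric mean inequality on $U$ as well gives
$$H_{\rm ang}(\pi)\le p\log(\beta w/p)+r\log\{\rho(1-w)\}+o(n).\tag{S3}$$

**Step 5: a better design.** Let $\pi'$ put weight $w_*$ on $\pi_1$, weight $(1-1/n)\beta w_*/p$ on CR, and the remaining weight on $\pi_0$. Then $\mathcal I(\pi')\le\varepsilon_n$.

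By concavity and (S1), $H_{\rm alloc}(\pi')\ge H_0+w_*q\log1.1-O(L)$. This exceeds (S2), because $q/L\to\infty$.

Next,
$$\Sigma(\pi')\succeq\{1/\rho-o(1)\}\Sigma(\pi_0)+(\beta w_*/p)P .$$
On $\mathbf 1^\perp$, the right side has $r-1$ eigenvalues $1+o(1)$ and $f-1=o(n)$ eigenvalues $1/\rho+o(1)$. The other $p+O(q)$ eigenvalues are at least $\beta w_*/p$, whose logarithm is $O(L)$. Thus $H_{\rm ang}(\pi')\ge p\log(\beta w_*/p)-o(n)$, and (S3) gives
$$H_{\rm ang}(\pi')-H_{\rm ang}(\pi)\ge p\log\frac{w_*}{w}+r\log\frac{1-w_*}{1-w}-o(n).$$
The sum of the first two terms decreases in $w$ on $[0,w_*-\gamma]$ for large $n$. At the right endpoint it equals $\{K_0+o(1)\}n$, where $K_0>0$ is the Kullback–Leibler divergence between Bernoulli laws with means $w_*$ and $w_*-\gamma$.

Both entropies of $\pi'$ thus exceed those of $\pi$, which contradicts Lemma 1(2). ∎

## S.3 Proof of Theorem 3

Constants in this proof depend only on $K$ and $\varepsilon$.

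**The covariates.** Let $N$ be large and even, and put $N'=\lceil N\{1/(K\varepsilon)-1\}\rceil+2$. Form three classes of strata. Each of the first two classes has $N$ strata of odd size $K$. The third has $2N'$ strata of even size $K+1$.

The covariate space consists of the vectors that are constant on strata and sum to zero on each class. Hence $(P_X)_{ii}\le1/K$ and
$$p=2N+2N'-3=2N/(K\varepsilon)+O(1),\qquad p>2N/(K\varepsilon).$$
The numbers $N$, $N'$, $p$ and $n$ all have the same order.

Let $s_a$ be the sum of $z$ over stratum $a$, and let $K_a$ be its size. Let $u_1,u_2,u_3$ be the normalized indicators of the classes. Put $\mathcal E(z)=\sum_as_a^2/K_a-2N/K$, which is nonnegative by parity. Then
$$z^\top P_Xz=\frac{2N}K+\mathcal E(z)-\sum_{j=1}^3(u_j^\top z)^2 .\tag{S4}$$

**Blocking.** Choose $z$ uniformly subject to two conditions: $s_a=0$ on even strata, and $s_a=\pm1$ on odd strata, with equally many of each sign in each class. By (S4), $\mathcal I\le\varepsilon$.

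By symmetry, the eigenvalue on within-stratum contrasts is $1+1/K$ for both stratum sizes. The only other nonzero eigenvalue is $N/\{K(N-1)\}\le1+1/K$. This proves part 1.

**A competitor.** Let $H_0$ be the logarithm of the number of sign vectors with $\mathcal E(z)=0$. Fix a small $\theta>0$. Consider the uniform design on allocations with the following stratum sums, where proportions are rounded symmetrically.

- In the first class, a proportion $(1+\theta)/2$ of the sums equal $1$ and the others equal $-1$.
- In the second class, these proportions are reversed.
- In the third class, a proportion $q$ of the sums equal $2$, a proportion $q$ equal $-2$, and the others vanish.

The last sum in (S4) is $2N\theta^2/K+O(1)$, and $\mathcal E(z)=16qN'/(K+1)+O(1)$. Take $q$ to be a small fixed multiple of $\theta^2$, so that the second quantity is at most half of the first. By Stirling's formula, the allocation entropy is at least
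$$H_0+4N'q\log(1/q)-O(\theta^2n)-o(n).$$
For small $\theta$, the positive term dominates.

Mix this design with a sufficiently small fixed amount of CR. This does not lower the allocation entropy, and it bounds all eigenvalues on $\mathbf 1^\perp$ below by a constant. We obtain a design $\pi'$ and constants $c_1,C_1>0$ with
$$\mathcal I(\pi')\le\varepsilon-c_1,\qquad H_{\rm alloc}(\pi')\ge H_0+c_1n,\qquad H_{\rm ang}(\pi')\ge-C_1n.\tag{S5}$$
In particular, $\varepsilon$ is feasible.

**Robust designs are dominated.** Suppose $\mathcal I(\pi)\le\varepsilon+c$ and $R(\pi)\le cn$. For large $n$, (S4) gives
$$\mathcal I(\pi)\ge\varepsilon-O(c),\qquad \mathrm E_\pi\mathcal E(z)\le5cn .$$
Averaged over strata, the probability that $|s_a|$ exceeds its minimum is therefore $O(c)$. Subadditivity of entropy over strata yields
$$H_{\rm alloc}(\pi)\le H_0+O\{c\log(1/c)\}\,n .$$
The compression of $\Sigma(\pi)$ to the $2N'-1$ contrasts between even strata has trace at most $5cn$. The complementary compression has trace at most $n$, and hence log-determinant at most $n$. Fischer's inequality gives
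$$H_{\rm ang}(\pi)\le(2N'-1)\log\frac{5cn}{2N'-1}+n .$$
For small $c$, (S5) shows that $\pi'$ has a smaller imbalance than $\pi$ and larger values of both entropies. By Lemma 1(2), $\pi$ is not an MFER. ∎

## S.4 Proofs of Theorems 4 and 5

Throughout, $L^5\le p\le n/L^3$, and $c,C$ denote positive constants independent of $n$. We first describe the random covariates. We then show that Algorithm 1 nearly minimizes the free energy, and that every near-minimizer with bounded risk has almost the same covariance.

### S.4.1 Leverages of $t_2$ covariates

**Lemma S1.** *Fix a nonempty open interval $\mathcal J\subset(0,1)$. With probability tending to one,*
$$|O|=o(n),\qquad\sum_{i\in O}h_i=o(p),\qquad\sum_{i,j\in O,\ i\ne j}G_{ij}^2=o(p/L),$$
*and at least $c_{\mathcal J}\,p/L$ units have $h_i\in\mathcal J$, where $c_{\mathcal J}>0$.*

*Proof.* Let $x_i$ be the uncentred rows of $X$. Put
$$w_i=\big(n^{-1/2},(nL)^{-1/2}x_i^\top\big)^\top,\qquad S=\sum_iw_iw_i^\top,\qquad y_{ik}=\frac{x_{ik}^2}{nL},\qquad Y_i=\|w_i\|^2 .$$
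Then $G_{ij}=w_i^\top S^{-1}w_j$. A $t_2$ variable satisfies $\Pr(x^2>u)=1-\{u/(u+2)\}^{1/2}$, which is at most $1/u$ and equals $1/u+O(u^{-2})$.

*Row norms.* Let $L^{-2}/2\le s\le L$. The variable $\min(y_{ik},s)$ has mean at most $2/n$ and second moment at most $2s/(nL)$. Since $p/n=o(s)$, truncation and Chebyshev's inequality give
$$\Pr(Y_i>s)\le\frac{Cp}{snL}.\tag{S6}$$
Call a row small if $Y_i\le L^{-2}$, large if $Y_i>L$, and medium otherwise. By (S6), the expected number of rows that are not small is $O(pL)$, and the expected number of large rows is $O(p/L^2)$. Also,
$$\mathrm E(Y_i;\ i\text{ medium})\le\frac{Cp\log L}{nL}.\tag{S7}$$

*The Gram matrix.* Let $S_0$ be the contribution of the small rows to $S$. By sign symmetry, $\mathrm ES_0$ is diagonal. Its entries are at least $1-o(1)$, by (S6) and $\mathrm E(x^2;x^2\le u)=\log u+O(1)$.

We use the matrix Chernoff inequality (Tropp, 2012). It concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose mean has least eigenvalue $\mu$. For $t\in(0,1)$, the least eigenvalue of the sum is below $(1-t)\mu$ with probability at most $d\exp\{-t^2\mu/(2b)\}$.

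Taking $b=L^{-2}$ and $t=L^{-1/4}$ gives $S_0\succeq\{1-o(1)\}I$ with probability tending to one. On this event $h_i\le\min(1,2Y_i)$, so no row of $O$ is small. The first two assertions now follow from the row counts, (S7) and Markov's inequality.

*Off-diagonal entries.* Let $S_{ij}$ be $S$ without rows $i$ and $j$, and let $N=(w_i,w_j)^\top S_{ij}^{-1}(w_i,w_j)$. The corresponding $2\times2$ block of $G$ is $I-(I+N)^{-1}$. Hence $|G_{ij}|\le|w_i^\top S_{ij}^{-1}w_j|$.

The matrix $\mathrm E(w_iw_i^\top;\ i\text{ medium})$ is diagonal. Its norm is at most $C\log L/(nL)$, by (S6), (S7) and exchangeability of the columns. By independence of the rows,
$$\mathrm E\big(G_{ij}^2;\ i,j\text{ medium},\ S_{ij}\succeq I/2\big)\le Cp\Big(\frac{\log L}{nL}\Big)^2 .$$
For medium rows, $S_{ij}\succeq S_0$. Each large row contributes at most $2$ to the sum of squared entries of $G$. The off-diagonal sum over $O$ is thus $O_P\{p(\log L)^2/L^2\}$, which proves the third assertion.

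*Units of prescribed leverage.* Choose $0<a<b$ such that $y/(1+y)\in\mathcal J$ for all $y\in[a,b]$. Truncation at $L^{-1/2}$ shows that, in a given column, $\max_iy_{ik}\to0$ and $\sum_iy_{ik}\to1$ in probability. With probability at least $c/L$, a column therefore has one entry $y_{ik}\in[a,b]$ while its other entries sum to at most $1+o(1)$.

The columns are independent, so at least $cp/(2L)$ of them have this property with probability tending to one. Discard an entry if the rest of its row has squared norm above $L^{-2}$. By (S6), the expected number discarded is $O(p^2/n)=o(p/L)$. The retained entries lie in distinct rows.

For a retained entry, the matrix $S_i=S-w_iw_i^\top$ satisfies $S_i\succeq\{1-o(1)\}I$ and $(S_i)_{kk}\le1+o(1)$. Hence $(S_i^{-1})_{kk}=1+o(1)$, and
$$\frac{h_i}{1-h_i}=w_i^\top S_i^{-1}w_i=y_{ik}+o(1).$$
It follows that $h_i\in\mathcal J$. ∎

### S.4.2 Near-minimizers of the free energy

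In this subsection the covariates are fixed. We assume $|O|=o(n)$ and
$$0\preceq A\preceq CI,\qquad{\rm tr}\,A\le Cp,\qquad A_{ii}\le CL^{-2}\quad(i\notin O).\tag{S8}$$
Let $\Omega$ and $m_i$ be as in Algorithm 1, and put $Q=\{(\Omega^{-1})_{OO}\}^{-1}$. Factorizing the Gaussian density gives
$$z^\top\Omega z=z_O^\top Qz_O+\sum_{i\notin O}(1+\delta_i)(z_i-m_i^\top z)^2,\tag{S9}$$
where $(1+\delta_i)^{-1}$ is the conditional variance of coordinate $i$ given the earlier ones. Set $\delta_i=0$ on $O$. Define a triangular matrix $B$ and a covariance matrix $M$ by
$$(Bz)_i=(1+\delta_i)^{1/2}(z_i-m_i^\top z),\qquad M=(B^\top B)^{-1}.$$

Since $\Omega\succeq I$ and $P\Omega P\preceq CP$, we have $cP\preceq\Omega^{-1}\preceq I$. Hence $I\preceq Q\preceq CI$, and (S9) yields
$$cP\preceq\Omega^{-1}\preceq M\preceq\|Q\|\,\Omega^{-1}\preceq CI.\tag{S10}$$

For $i\notin O$, the conditional variance lies between $1/\Omega_{ii}$ and $1$. Moreover, $\prod_i(1+\delta_i)\le\det\Omega\le(1+n)e^{{\rm tr}A}$. We also have $m_i^\top\Omega^{-1}m_i\le1-(1+\delta_i)^{-1}$ and $\mathbf 1^\top\Omega^{-1}\mathbf 1\le L^2$. Therefore
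$$0\le\delta_i\le CL^{-2},\qquad\sum_i\delta_i^2\le Cp/L^2,\qquad m_i^\top Mm_i\le C\delta_i,\qquad\mathbf 1^\top M\mathbf 1\le CL^2 .\tag{S11}$$

Let $Q^\circ$ be the off-diagonal part of $Q$. By (S9), there is a number $J_0$ such that every sign vector satisfies
$$z^\top Az-J_0+L^{-2}(\mathbf 1^\top z)^2=z_O^\top Q^\circ z_O+\sum_i(1+\delta_i)\{(z_i-m_i^\top z)^2-1\}.\tag{S12}$$
Define two entropy deficits and the corresponding free energies by
$$\Delta_1=-H_{\rm ang},\qquad\Delta_2=2(n\log2-H_{\rm alloc}),\qquad\Psi_j(\pi)={\rm tr}\{A\Sigma(\pi)\}-J_0+\Delta_j(\pi).$$
We use the elementary fact that a sign with mean $m$ and entropy $H$ satisfies
$$m^2\le2(\log2-H)\le m^2+m^4 .\tag{S13}$$

**Lemma S2.** *We have $\|\Sigma(\pi_A)-M\|=o(1)$, and $\Psi_j(\pi_A)\le Cp/L^2$ for $j=1,2$.*

*Proof.* The variables $\xi_i=\tilde z_i-\hat m_i$ are bounded martingale differences. Define $y$ recursively by $y_i=m_i^\top y+\xi_i$. Each $u^\top y$ is a linear combination of the $\xi_i$ whose squared coefficients sum to at most $2u^\top Mu$. By Azuma's inequality,
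$$\Pr(|u^\top y|>s)\le2\exp(-cs^2/u^\top Mu).$$
The vectors $y$ and $\tilde z$ agree up to the first clipping. By (S11), outside an event of probability at most $e^{-cL^2}$, no clipping occurs, $y=\tilde z$, and $|\mathbf 1^\top\tilde z|\le L^2$. All quadratic quantities below are polynomially bounded, so this event contributes less than any power of $1/n$.

Put $a_i=\mathrm E\hat m_i^2$. The tail bound and (S11) give
$$\max_ia_i=o(1),\qquad\sum_ia_i^2\le\sum_i\mathrm E\hat m_i^4\le Cp/L^2 .$$
The covariance of $y$ is $\Sigma_y=B^{-1}{\rm diag}\{(1+\delta_i)(1-a_i)\}B^{-\top}$. It lies between $\{1-o(1)\}M$ and $\{1+o(1)\}M$, and $\det\Sigma_y=\prod_i(1-a_i)$.

*The final switches.* Let $s=|\mathbf 1^\top\tilde z|$. Each unit of the larger group is switched with probability $s/(n+s)$. It follows, using the Cauchy–Schwarz inequality for the second relation, that
$$\mathrm E(z\mid\tilde z)=\frac n{n+s}P\tilde z,\qquad\mathrm E\{(z-\tilde z)(z-\tilde z)^\top\mid\tilde z\}\preceq\frac{2s^2}nI .\tag{S14}$$
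Since $\mathrm Es^2\le CL^2$, we get $\|\Sigma(\pi_A)-\Sigma_y\|\le CL/\sqrt n$. This proves the first assertion.

*The imbalance.* The signs $\tilde z_O$ are independent and centred. Apply (S12) to $\tilde z$ and use ${\rm tr}A\le Cp$ to obtain
$${\rm tr}\{A\Sigma(\pi_A)\}-J_0\le-\sum_ia_i+CpL/\sqrt n+o(1).\tag{S15}$$

*The angular entropy.* Jensen's inequality, (S14) and (S10) give $\Sigma(\pi_A)\succeq(1-CL^2/n)P\Sigma_yP$. The compression of $\Sigma_y$ to $\mathbf 1^\perp$ has determinant
$$\det(\Sigma_y)\,\mathbf 1^\top\Sigma_y^{-1}\mathbf 1/n\ge c\det\Sigma_y .$$
Hence $\Delta_1(\pi_A)\le\sum a_i+Cp/L^2+CL^2$.

*The allocation entropy.* Outside the exceptional event, at most $L^2$ units are switched. The conditional entropy of $\tilde z$ given $z$ is thus at most $CL^3$. The chain rule and (S13) give $\Delta_2(\pi_A)\le\sum a_i+Cp/L^2+CL^3$.

Add (S15) to each of these bounds, and use $L^3\le p/L^2$. ∎

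**Lemma S3.** *Fix $R_0$. Every design with $R(\pi)\le R_0$ satisfies, for $j=1,2$,*
$$\Psi_j(\pi)\ge c\|\Sigma(\pi)-M\|_F^2-C\big(\|Q^\circ\|_F^2+p/L^2\big).$$

*Proof.* Write $\Sigma=\Sigma(\pi)$ and $\Gamma=B\Sigma B^\top$. By (S10), $\Sigma\preceq R_0P\preceq CM$. Thus $\|\Gamma\|\le C$ and $\mathrm E(m_i^\top z)^2\le C\delta_i$.

Let $v_i$ be the squared $L^2(\pi)$ distance from $z_i$ to the linear span of $z_1,\dots,z_{i-1}$. Put $b_i=\mathrm E(z_i-m_i^\top z)^2$ and $g_i=b_i-v_i$. Then $g_i$ is the squared norm of the projection of $z_i-m_i^\top z$ onto that span.

We first show that, for $j=1,2$,
$$\Delta_j(\pi)\ge\sum_i(1-v_i)-L-1 .\tag{S16}$$
Since $\Sigma\mathbf 1=0$, all principal minors of order $n-1$ are equal. Hence $e^{H_{\rm ang}}=n\prod_{i<n}v_i$, which gives the case $j=1$. The case $j=2$ follows from the chain rule, (S13), and the bound $\mathrm E\{\mathrm E(z_i\mid z_1,\dots,z_{i-1})^2\}\ge1-v_i$.

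Expanding $1=\mathrm Ez_i^2$ around $m_i^\top z$ gives
$$|1-b_i|\le2\,\mathrm E(m_i^\top z)^2+g_i\le C\delta_i+g_i .\tag{S17}$$
Combining (S11), (S12), (S16) and (S17), we find
$$\Psi_j(\pi)\ge{\rm tr}(Q^\circ\Sigma_{OO})+\sum_ig_i+\sum_i\delta_i(b_i-1)-L-1\ge{\rm tr}(Q^\circ\Sigma_{OO})+\frac12\sum_ig_i-\frac{Cp}{L^2}.$$

The variables $(Bz)_k$, $k<i$, span the same space as $z_1,\dots,z_{i-1}$. Hence $\sum_{k<i}\Gamma_{ik}^2\le\|\Gamma\|(1+\delta_i)g_i$. By (S17), $|\Gamma_{ii}-1|\le C(\delta_i+g_i)$, and $g_i\le C$. Therefore
$$\|\Gamma-I\|_F^2\le C\sum_ig_i+Cp/L^2 .$$
Since $\Gamma_{OO}=\Sigma_{OO}$, we have $|{\rm tr}(Q^\circ\Sigma_{OO})|\le\|Q^\circ\|_F\|\Gamma-I\|_F$. Finally, $\|\Sigma-M\|_F\le\|M\|\,\|\Gamma-I\|_F$. The lemma follows by completing the square. ∎

### S.4.3 Proof of Theorem 5

Work on the event of Lemma S1. The matrix $A$ of the theorem satisfies (S8) and vanishes on the rows and columns in $O$. The Sherman–Morrison formula gives
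$$(\Omega^{-1})_{OO}=I-\kappa\mathbf 1\mathbf 1^\top,\qquad0\le\kappa\le\{\mathbf 1^\top(I+A)^{-1}\mathbf 1\}^{-1}\le C/n .$$
Thus $\|Q\|=1+o(1)$. By (S10) and Lemma S2,
$$\Sigma(\pi_A)\preceq(I+A)^{-1}+o(1)I ,$$
so $R(\pi_A)\le1+o(1)$. Since $A$ has rank at most $p+1$,
$${\rm tr}\{G(I+A)^{-1}\}=\sum_{i\in O}h_i+\frac\varepsilon2\,{\rm tr}\{A(I+A)^{-1}\}\le o(p)+\frac\varepsilon2(p+1).$$
Hence $\mathcal I(\pi_A)\le\varepsilon/2+o(1)$. ∎

### S.4.4 Proof of Theorem 4

Theorem 5 gives feasibility and the bound on $R_{\rm opt}$. For the lower bound, write $\Lambda=\Lambda(\varepsilon)>1$. Work on the event of Lemma S1 for a short interval $\mathcal J$ around $1-1/(4\Lambda-1)$.

**Step 1: matching the imbalance.** Take $A=G/T$, with $T$ in a fixed compact neighbourhood of $T_0=\varepsilon/(1-\varepsilon)$ in $(0,\infty)$. This matrix satisfies (S8). Since $G$ is a projection and $G\mathbf 1=\mathbf 1$,
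$$\Omega^{-1}=I-\frac G{1+T}-\kappa\,\frac{\mathbf 1\mathbf 1^\top}n\quad\text{for some }\kappa\in[0,1].\tag{S18}$$
The matrix $M$ arises from $\Omega^{-1}$ by changing the covariance on $O$ from $Q^{-1}$ to $I$, while keeping the conditional law of the other coordinates. Therefore
$$M=\Omega^{-1}+(\Omega^{-1})_{\cdot O}\,(Q^2-Q)\,(\Omega^{-1})_{O\cdot}.\tag{S19}$$
The second term is positive semidefinite, with trace at most $C\,{\rm tr}(I-Q^{-1})=o(p)$ by Lemma S1. Lemma S2 now gives $\mathcal I(\pi_A)=T/(1+T)+o(1)$, uniformly in $T$.

The law $\pi_A$ is continuous in $T$. We may therefore fix $T=T_0+o(1)$ such that $\mathcal I(\pi_A)=\varepsilon$ exactly.

**Step 2: the covariance of MFER.** Let $\pi$ be any MFER with $\mathcal I(\pi)=\varepsilon$. We may assume $R(\pi)\le\Lambda$, since otherwise there is nothing to prove.

The designs $\pi$ and $\pi_A$ have the same value of ${\rm tr}(A\Sigma)$. By Lemma 1(2), $\Psi_j(\pi)\le\Psi_j(\pi_A)$ for at least one $j$.

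Let $D$ be the diagonal part of $Q^{-1}$. The identity $Q-D^{-1}=Q(D-Q^{-1})D^{-1}$, together with (S18) and Lemma S1, gives $\|Q^\circ\|_F^2=o(p/L)$. Lemmas S2 and S3 now imply
$$\|\Sigma(\pi)-M\|_F^2=o(p/L),\tag{S20}$$
uniformly over the temperatures of $\pi$.

**Step 3: directions of large variance.** By Lemma S1, there is a set $O_*\subset O$ of at least $cp/L$ units such that $h_i\in\mathcal J$ and $\sum_{j\in O\setminus\{i\}}G_{ij}^2=o(1)$, uniformly over $i\in O_*$.

Fix $i\in O_*$, let $e_i$ be its coordinate vector, and put
$$\sigma^2=1-h_i,\qquad u=\frac{Ge_i-h_ie_i}{\sigma\sqrt{h_i}}.$$
The vectors $e_i$ and $u$ are orthonormal. Their span is invariant under $G$, with $e_i^\top Gu=\sigma\sqrt{h_i}$ and $u^\top Gu=\sigma^2$. Every unit vector $f$ in this plane has $\mathbf 1^\top f=O(1)$, and its restriction to $O\setminus\{i\}$ has norm $o(1)$.

By (S18), $Qe_i=qe_i+o(1)$ with $q=(1+T)/(T+\sigma^2)$. Equation (S19) then gives
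$$f^\top Mf=1-\frac{f^\top Gf}{1+T}+(q^2-q)\Big(e_i^\top f-\frac{e_i^\top Gf}{1+T}\Big)^2+o(1).$$
In the basis $(e_i,u)$, the compression of $M$ is therefore
$$\begin{pmatrix}1&-\mu\\-\mu&\mu^2+\nu\end{pmatrix}+o(1),\qquad\mu=\frac{\sigma\sqrt{1-\sigma^2}}{T+\sigma^2},\quad\nu=\frac T{T+\sigma^2}.$$
The displayed matrix has characteristic polynomial $(\lambda-1)(\lambda-\nu)-\lambda\mu^2$.

The number $\Lambda$ satisfies $T_0(\Lambda-1)(4\Lambda-1)=\Lambda$. At $T=T_0$ and $\sigma^2=1/(4\Lambda-1)$, this gives
$$\nu=\frac\Lambda{2\Lambda-1},\qquad\mu^2=\frac{2(\Lambda-1)^2}{2\Lambda-1},$$
so $\Lambda$ is a root of the polynomial. If $\mathcal J$ is short enough and $n$ is large, continuity gives, for each $i\in O_*$, a unit vector $f_i=\alpha_ie_i+\beta_iGe_i$ with bounded coefficients and $f_i^\top Mf_i\ge\Lambda-\gamma/2$.

**Step 4: averaging.** Let $\Phi$ be the matrix with columns $f_i$, $i\in O_*$. Since $\|G\|=1$, we have $\|\Phi\|\le C$, and hence $\|\Phi\Phi^\top\|_F\le C|O_*|^{1/2}$. By (S20),
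$$R(\pi)\ge\frac{{\rm tr}\{\Phi\Phi^\top\Sigma(\pi)\}}{|O_*|}\ge\Lambda-\frac\gamma2-\frac{C\|\Sigma(\pi)-M\|_F}{|O_*|^{1/2}}=\Lambda-\frac\gamma2-o(1).$$
This proves the theorem. ∎
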